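# TOWER-TYPE SETTLING TIMES FOR THE GRAPH ALLEN-CAHN SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-implicit graph Allen-Cahn scheme converges under a timestep restriction that does not depend on the graph [X. Luo and A. L. Bertozzi, *J. Stat. Phys.*, 167:934–958, 2017]. We ask how many iterations it needs before the classification stops changing, and show that no elementary function of the number of nodes $N$ is an upper bound. There are unweighted regular graphs of bounded degree, with binary initial data, on which a fixed fraction of the labels is reversed only after a tower of exponentials of height proportional to $N$. This holds for every timestep satisfying the restriction. For the scheme with spectral truncation, we give weighted graphs on which a delay of this size persists on an open set of initial data. On these graphs, random initial data produce a tower of height proportional to $\log N$ with probability tending to one.

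**Key words.** Allen-Cahn equation, graph partitioning, metastability, spectral truncation, iteration complexity

**AMS subject classifications.** 65K10, 37N30, 68Q25, 68T10

## 1. Introduction.

Diffuse interface methods classify the nodes of a weighted graph by descending the Ginzburg-Landau energy [1],

$$GL(u)=\frac{\epsilon}{2}\langle u,Lu\rangle+\frac1\epsilon\sum_v W(u(v)),\qquad W(t)=\frac14(t^2-1)^2. \tag{1.1}$$

The label of a node $v$ is the sign of $u(v)$. For a symmetric nonnegative weight matrix $w$ with degree matrix $D$, the operator $L$ is one of

$$L^u=D-w,\qquad L^s=I-D^{-1/2}wD^{-1/2},\qquad L^{rw}=I-D^{-1}w.$$

The standard scheme treats $L$ implicitly and $W$ explicitly. With $\tau=dt/\epsilon$, it reads

$$(I+\tau\epsilon^2L)u^{k+1}=F(u^k),\qquad F(t)=(1+\tau)t-\tau t^3. \tag{1.2}$$

Luo and Bertozzi showed that one range of timesteps works on all graphs.

PROPOSITION 1.1 (Luo-Bertozzi [9]). *Let $L=L^u$, $\|u^0\|_\infty\le1$ and $dt\le\epsilon/2$. Then $\|u^k\|_\infty\le1$ for all $k$,*

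$$GL(u^k)-GL(u^{k+1})\ge\Big(\frac1{dt}-\frac1\epsilon\Big)\|u^{k+1}-u^k\|_2^2, \tag{1.3}$$

*and $u^k$ converges to a stationary point.*

The two inequalities are Propositions 2.1 and 3.2 of [9]. They show that the limit points form a connected set of stationary points. This set is a single point because the stationary set is finite: the equations $u(v)^3=(u-\epsilon^2Lu)(v)$ reduce every polynomial to one of degree at most two in each variable.

By (1.3), if $\epsilon$ is fixed and the degrees are bounded, only $O(N/\delta^2)$ iterations move $u$ by more than $\delta$. One might therefore expect the classification to be decided early. We ask whether it is: *how long can a node hold a label that the scheme later reverses?*

DEFINITION 1.2. *A node $v$ is **mislabeled through step $T$** if $u^k(v)\,u^l(v)\le-1/3$ for all $1\le k\le T$ and all sufficiently large $l$.*

The comparison is with the scheme's own final answer. The constant $1/3$ rules out sign changes of values close to zero. We write $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$.

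Section 2 shows that $T$ can be a tower of height proportional to $N$. Section 3 shows that under spectral truncation, towers occur even from random initial data.

The earlier lower bounds that we know of are at most singly exponential. Transition layers of the one-dimensional Allen-Cahn equation persist for times exponential in $1/\epsilon$ [2, 5], and lattices behave similarly [6, 11]. Convex-concave splitting causes a polynomial slowdown of interfaces [3]. Symmetric Hopfield networks have transients exponential in their size [12]. Gradient descent from a random start can need exponential time to pass a chain of saddle points of a suitably constructed function [4].

We also use a chain of saddles. The mechanism is easiest to see in the system

$$\dot x_j=x_j(1-x_j^2-y_{j-1}^2-y_j^2),\qquad \dot y_j=y_j\big(1-y_j^2-\tfrac32x_j^2-\tfrac32x_{j+1}^2\big). \tag{1.4}$$

While $y_{j-1}$ and $y_j$ are both near $1$, the variable $x_j$ decays like $e^{-t}$. Once $y_{j-1}$ has died out, the linear rate of $x_j$ is exactly zero, and $\dot x_j\approx x_j^3/2$. So if $y_{j-1}$ dies at time $t$, then $x_j$ needs a time of order $e^{2t}$ to recover. It then eliminates $y_j$, and the process repeats.

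Saddle connections protected by invariant subspaces go back to May and Leonard [10] and Guckenheimer and Holmes [7]. Iterated exponentials are familiar from planar polycycles through a saddle-node; see [8]. Our contribution is to realize an arbitrarily long chain of exactly degenerate saddles in the fixed energy (1.1), and to control the discrete scheme along it.

Below, a prime on a variable denotes its value at the next iteration, and $t_+=\max(t,0)$.

## 2. Settling Time of the Full Scheme.

This section proves the following lower bound.

THEOREM 2.1 (Tower Lower Bound). *For every $n\ge1$ there are a connected weighted graph $G_n$ with $N=12n+4$ nodes and a vector $u^0\in\{-1,1\}^N$ with these properties.*

1. *Each node has at most eight neighbors, and the weights lie in a finite set of rational numbers independent of $n$.*
2. *Let $L=L^u$, $\epsilon=1$ and $0<dt\le1/2$. For each $1\le j\le n$, at least $2(n-j+1)$ nodes are mislabeled through step $\operatorname{tow}(j)/dt$.*

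Taking $j=\lceil n/2\rceil$ gives a fixed fraction of the nodes. The bound concerns the elapsed time $k\,dt$, so it is not caused by a small timestep. We first reduce the scheme to a chain resembling (1.4), then identify its limit, and finally bound the time needed to get there.

### 2.1. Construction of the Graph.

Fix

$$\eta=10^{-1},\qquad \nu=10^{-6},\qquad \alpha=\tfrac34-\eta^2-\nu^2,\qquad\beta=\tfrac14-\eta^2 .$$

1. *Nodes*: Take symbols $a_j,b_j,e_j$, called spins, and form the following pairs, called blocks:
$$M_j=\{a_j,b_j\},\quad S_j=\{a_j,e_j\}\quad(1\le j\le n),\qquad J_j=\{b_j,a_{j+1}\}\quad(0\le j\le n).$$
Each block has four nodes, one for each assignment of $\pm1$ to its two spins. A spin is thus a function on every block that contains it.

2. *Edges between blocks*: Link $M_j$ to $J_{j-1}$ and to $J_j$ with strength $\eta$, and to $S_j$ with strength $\nu$. Linked blocks share one spin. A link joins each node to the two nodes of the other block having the same value of that spin. Each of these edges has weight half the strength.

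3. *Edges within blocks*: Assign a rate to each spin in each block. In $M_j$, the rates of $a_j$ and $b_j$ are $\alpha$ and $\beta$. In $J_j$, the rate of $b_j$ is $\eta^2/4-1$. All other rates are $-1$. Two nodes of a block that differ only in a spin of rate $\rho$ are joined with weight $(1-\rho-\ell)/2$, where $\ell$ is the total strength of the links at that block. These weights are positive.

4. *Initialization*: Set $u^0=b_j$ on $M_j$ and $J_j$, and $u^0=a_j$ on $S_j$.

Put $\gamma=\tau/(1+\tau)\le1/3$ and

$$A=\begin{pmatrix}\alpha&\eta&\nu\\ \eta&-1&0\\ \nu&0&-1\end{pmatrix},\qquad B=\begin{pmatrix}\beta&\eta\\ \eta&\eta^2/4-1\end{pmatrix}.$$

LEMMA 2.2 (Reduced Scheme). *Every iterate has the form*

$$u=x_ja_j+y_jb_j\ \text{ on }M_j,\qquad u=q_jb_j+p_{j+1}a_{j+1}\ \text{ on }J_j,\qquad u=s_ja_j\ \text{ on }S_j,$$

*with $p_{n+1}=0$. For $1\le j\le n$, the vectors $\xi_j=(x_j,p_j,s_j)$ and $\zeta_j=(y_j,q_j)$ satisfy*

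$$(I-\gamma A)\xi_j'=\xi_j-\gamma\big(x_j(x_j^2+3y_j^2),\ p_j(p_j^2+3q_{j-1}^2),\ s_j^3\big), \tag{2.1}$$

$$(I-\gamma B)\zeta_j'=\zeta_j-\gamma\big(y_j(y_j^2+3x_j^2),\ q_j(q_j^2+3p_{j+1}^2)\big). \tag{2.2}$$

*Initially $\xi_j=(0,0,1)$ and $\zeta_j=(1,1)$. All coefficients stay in $[0,1]$, the entries of $\xi_j$ are positive for $k\ge1$, and $q_0$ decays geometrically.*

*Proof.* Dividing (1.2) by $1+\tau$ gives $(I-\gamma(I-L))u'=u-\gamma u^3$.

Suppose $u$ is a linear combination of the spins on each block. Consider a spin of rate $\rho$ with coefficient $z$ in some block. The edges within the block contribute $(1-\rho-\ell)z$ to its coefficient in $Lu$. The links contribute $\ell z-\sum\kappa\hat z$. Here the sum runs over the links sharing this spin, $\kappa$ is the strength of the link, and $\hat z$ is the coefficient of the spin in the linked block. The coefficient in $(I-L)u$ is therefore $\rho z+\sum\kappa\hat z$, which gives $A$ and $B$.

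The nonlinear terms come from the identity

$$(xa+yb)^3=x(x^2+3y^2)\,a+y(y^2+3x^2)\,b\qquad(a,b=\pm1).$$

By Proposition 1.1, the absolute values of the two coefficients on a block sum to at most $1$. Since $\gamma\le1/3$, nonnegative coefficients give nonnegative right sides in (2.1) and (2.2). Also, $s_j>0$ makes the last entry in (2.1) positive. The matrices $I-\gamma A$ and $I-\gamma B$ are irreducible and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Their inverses are therefore entrywise positive, and the sign claims follow by induction.

Finally, $q_0$ satisfies the second row of (2.2) with $y_0=0$. Hence $0\le(1+\gamma(1-\eta^2/4))q_0'\le q_0$. □

### 2.2. One-Step Estimates.

We measure $\xi_j$ by two linear functionals. Let $\theta=\eta^2/4$, $\omega=(1,\eta,\nu)$ and $\tilde\omega=(1,(1-\theta)\eta,2\nu)$. Then

$$A\omega=(\tfrac34,0,0),\qquad A\tilde\omega=(\tfrac34-\theta\eta^2+\nu^2,\ \theta\eta,\ -\nu).$$

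Define $X_j=\omega\cdot(I-\gamma A)\xi_j$ and $\tilde X_j=\tilde\omega\cdot(I-\gamma A)\xi_j$. Comparing coefficients gives

$$X_j=(1-\tfrac34\gamma)x_j+\eta p_j+\nu s_j,\qquad X_j\le1.01\,\tilde X_j,\qquad \tilde X_j\le x_j+\eta p_j+3\nu s_j. \tag{2.3}$$

From (2.1) we obtain

$$X_j'-X_j=\gamma\Big[x_j\big(\tfrac34-3y_j^2-x_j^2\big)-\eta p_j(p_j^2+3q_{j-1}^2)-\nu s_j^3\Big], \tag{2.4}$$

$$\tilde X_j'-\tilde X_j\le\gamma\Big[x_j\big(\tfrac34-3y_j^2-\theta\eta^2+\nu^2\big)+\eta p_j\big(\theta-3(1-\theta)q_{j-1}^2\big)-\nu s_j\Big]. \tag{2.5}$$

When $x_j=p_{j+1}=0$, equation (2.2) has the fixed point $\bar\zeta=(1/2,\eta/2)$. For $f\in\mathbb R^2$, write $[f]=(1-\gamma/2)(f_1)_++(f_2)_+$. Define the deficit and the excess of $\zeta_j$ by

$$Y_j=[\bar\zeta-\zeta_j],\qquad E_j=[\zeta_j-\bar\zeta].$$

LEMMA 2.3 (Deficit and Excess). *If $(I-\gamma B)f\le g$ and $g\ge0$ entrywise, then*

$$(1+\gamma/8)[f]\le g_1+g_2. \tag{2.6}$$

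*Consequently $(1+\gamma/8)E_j'\le E_j$, and whenever $y_j\ge1/3$,*

$$(1+\gamma/8)Y_j'\le Y_j+3\gamma(x_j^2+p_{j+1}^2). \tag{2.7}$$

*Proof.* We have $(I-\gamma B)f_+\le g$. Indeed, in a row with $f_i>0$, replacing $f$ by $f_+$ can only lower the left side. In any other row the new left side is nonpositive. Now add the two rows. The column sums of $I-\gamma B$ are $1-0.34\gamma$ and $1+0.8975\gamma$, and (2.6) follows.

Let $h(t)=t-\gamma t^3$. By (2.2),

$$(I-\gamma B)(\bar\zeta-\zeta_j')=\big(h(\tfrac12)-h(y_j)+3\gamma y_jx_j^2,\ \ h(\tfrac\eta2)-h(q_j)+3\gamma q_jp_{j+1}^2\big).$$

The difference quotients of $h$ on $[0,1]$ lie in $[0,1]$. The one between $1/2$ and any $y\ge1/3$ is at most $1-\gamma/2$. Applying (2.6) to $f=\pm(\bar\zeta-\zeta_j')$ gives the two estimates. □

### 2.3. The Limit of the Scheme.

We next show that the iterates pass every saddle of the chain. A star denotes the limit as $k\to\infty$, which exists by Proposition 1.1.

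PROPOSITION 2.4 (Final Labels). *For $1\le j\le n$ we have $y_j^*=0$ and $x_j^*>0.86$.*

*Proof.* We prove this by induction on $j$, together with the geometric decay of $q_j$. Assume that $q_{j-1}$ decays geometrically, as $q_0$ does. We drop the index $j$.

*(Step 1) We show that $x^*>0$.* Suppose $x^*=0$. Then $p^*=s^*=0$ by (2.1), so $0<X\to0$.

Since $E\to0$, we have $y^*\le1/2$, and eventually $x^2+3y^2\le0.76$. The first row of (2.1) then gives $(1-0.73\gamma)x'\ge(1-0.76\gamma)x$, hence $x\le(1+\gamma/2)x'$. Dividing the second row by $x'$, we get

$$(1+\gamma)\frac{p'}{x'}\le\Big(1+\frac\gamma2\Big)\frac px+\gamma\eta .$$

Thus $\limsup p/x\le2\eta$, and similarly $\limsup s/x\le2\nu$. For large $k$ we therefore have $p,s\le x/2$ and $\frac34x\le X\le1.1x$. Then (2.4) gives

$$X'-X\ge\gamma x\big(\tfrac34-3y^2-1.02x^2-q_{j-1}^2\big). \tag{2.8}$$

If $y^*<1/2$, then $X$ is eventually increasing, which is impossible. So $y^*=1/2$, and we may assume $|y-1/2|\le0.01$.

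Put $\delta=(1/2-y)_+$. By (2.8),

$$X'/X\ge1+\gamma\big(\tfrac52\delta-\tfrac32x^2-r\big),$$

where $r$ is a constant multiple of $E+q_{j-1}^2$, and so is summable in $k$. For small $t_1,t_2\ge0$ we have $\log(1+t_1-t_2)\ge t_1/2-2t_2$. Hence, for large $k$,

$$\log(X'/X)\ge\gamma\big(\tfrac54\delta-3x^2-2r\big). \tag{2.9}$$

The first row of (2.2) gives

$$\gamma^{-1}\big((I-\gamma B)(\zeta'-\zeta)\big)_1=y(\tfrac14-y^2)+\eta(q-\eta y)-3yx^2\le0.51\,\delta+\eta E-1.47x^2 .$$

The left side telescopes. The partial sums over $k$ therefore satisfy $3\sum x^2\le\frac54\sum\delta+O(1)$. By (2.9), $\log X$ is bounded below. This contradicts $X\to0$.

*(Step 2) We identify the limit.* In this step all variables denote their limits. Put $d=1/4-y^2$. By (2.1), $p\le\eta x$ and $s\le\nu x$. By (2.4), $x(3d-x^2)=\eta p^3+\nu s^3$. Therefore

$$0<x^2\le3d\le1.01x^2. \tag{2.10}$$

The stationary form of (2.2) is

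$$y(3x^2-d)=\eta(q-\eta y),\qquad q-\eta y=q\big(\eta^2/4-q^2-3p_{j+1}^2\big).$$

The second equation implies $q\le y$. If $q>\eta y$, it also implies $q-\eta y\le\eta^2dq$. In either case $y(3x^2-d)\le\eta^3dy$. Since $3x^2>2d>0$ by (2.10), this forces $y=0$. Then $d=1/4$, and (2.10) gives $x>0.86$.

*(Step 3) We close the induction.* For large $k$ we have $3x^2\ge2$. Applying (2.6) to (2.2) gives

$$(1+\gamma/8)[\zeta']\le(1-2\gamma)y+q\le[\zeta].$$

Hence $q_j$ decays geometrically. □

### 2.4. Proof of Theorem 2.1.

The following quantities measure how far the process has advanced from index $j$ onward:

$$Z_j=\max_{j\le i\le n}\max\big(X_i^2,\ 10^{-4}Y_i\big),\qquad \tilde Z_j=\max_{j\le i\le n}\max\big(\tilde X_i^2,\ 10^{-4}Y_i\big).$$

Both are positive.

LEMMA 2.5 (Slow Growth, Fast Decay). *At any iteration with $Z_j\le10^{-10}$,*

$$\frac1{Z_j'}\ge\frac1{Z_j}-10^5\gamma, \tag{2.11}$$

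*and, if $j<n$,*

$$\tilde Z_{j+1}'\le(1-10^{-5}\gamma)\,\tilde Z_{j+1}. \tag{2.12}$$

*Proof.* For $i\ge j$ we have $Y_i\le10^{-6}$. Thus $y_i\ge1/3$, $q_i\ge0.049$, and

$$\tfrac34-3y_i^2\le3(\tfrac12-y_i)_+\le3.6\,Y_i. \tag{2.13}$$

By (2.3), $x_i\le\frac43X_i$ and $p_i\le10X_i$. Let $Z$ stand either for $Z_j$, with $i\ge j$, or for $\tilde Z_{j+1}$, with $i\ge j+1$. In both cases $3(x_i^2+p_{i+1}^2)\le320Z$, so (2.7) gives

$$10^{-4}Y_i'\le\frac{1+0.032\gamma}{1+\gamma/8}\,Z\le\Big(1-\frac{\gamma}{12}\Big)Z. \tag{2.14}$$

By (2.4) and (2.13), $X_i'\le X_i(1+5\cdot10^4\gamma Z_j)$ for $i\ge j$. Together with (2.14), this gives $Z_j'\le Z_j(1+5\cdot10^4\gamma Z_j)^2$. Now (2.11) follows from $(1+t)^{-2}\ge1-2t$.

For $i\ge j+1$ we also have $q_{i-1}\ge0.049$. Since $\theta=0.0025$ and $\theta\eta^2=2.5\cdot10^{-5}$, estimates (2.5), (2.13) and (2.3) give

$$\tilde X_i'-\tilde X_i\le-\gamma\big(2\cdot10^{-5}x_i+0.004\,\eta p_i+\nu s_i\big)\le-10^{-5}\gamma\tilde X_i .$$

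With (2.14), this proves (2.12). □

*Proof.* [Theorem 2.1] Part 1 is clear from the construction.

Let $T_j$ be the first iteration at which $Z_j>10^{-10}$. It is finite by Proposition 2.4, and $T_j\le T_{j+1}$. Put $t_j=10^{-5}\gamma T_j$.

Initially $Z_j=\nu^2=10^{-12}$ and $\tilde Z_j=(2+\gamma)^2\nu^2$. Summing (2.11) up to $T_1$ gives $10^5\gamma T_1\ge10^{12}-10^{10}$, that is, $t_1\ge99$.

Estimate (2.12) holds for all $k<T_j$. So at iteration $T_j$,

$$Z_{j+1}\le1.01^2\,\tilde Z_{j+1}\le6\cdot10^{-12}e^{-t_j}.$$

Summing (2.11) for $Z_{j+1}$ from $T_j$ to $T_{j+1}$, we find

$$t_{j+1}-t_j\ge\tfrac{100}6e^{t_j}-1\ge e^{t_j}.$$

Thus $t_j\ge\operatorname{tow}(j)$. Since $\gamma<dt$, we get $T_j>\operatorname{tow}(j)/dt$.

For $i\ge j$, consider the two nodes of $M_i$ with $a_i=-b_i$. There $u=b_i(y_i-x_i)$. For $k<T_j$ we have $y_i-x_i\ge0.49$. The limit of $y_i-x_i$ is below $-0.86$ by Proposition 2.4. These $2(n-j+1)$ nodes are mislabeled as claimed. □

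**Remark:** By (1.3), a stopping test $\|u^{k+1}-u^k\|_2\le\delta$ is met on $G_n$ within $O(N/\delta^2)$ iterations. Suppose $1/\delta$ is bounded by any elementary function of $N$. For large $n$, the labels returned then differ from those of the limit on a fixed fraction of the nodes.

### 2.5. Unweighted Graphs and the Other Laplacians.

COROLLARY 2.6 (Regular Graphs). *There is an integer $K$ such that, for every $n$, some connected, unweighted, $4K$-regular graph on $8K(12n+4)$ nodes has binary initial data with the following property. For $0<dt\le\epsilon/2$ and $1\le j\le n$, at least $16K(n-j+1)$ nodes are mislabeled through step $\operatorname{tow}(j)/\tau$. This holds for $L^s$ and $L^{rw}$ with $\epsilon=2$, and for $L^u$ with $\epsilon=K^{-1/2}$.*

*Proof.* Let $K$ be a common denominator of the weights. A node of $G_n$ whose block has rates $\rho_1,\rho_2$ has weighted degree $1-(\rho_1+\rho_2)/2\le2$.

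Replace each node by a set of $8K$ nodes. Replace each edge of weight $w$ by a $Kw$-regular bipartite graph between the corresponding sets. Inside each set, add a connected circulant graph that brings the degree up to $4K$.

On functions that are constant on each set, $\epsilon^2L$ acts as the unnormalized Laplacian of $G_n$ in all three cases. The scheme (1.2) therefore reproduces the iterates of Theorem 2.1. □

## 3. Settling Time under Spectral Truncation.

The example of Section 2 uses the symmetry of its initial data. At each saddle of the chain, the neutral direction changes sign. By the Perron-Frobenius theorem there is then a positive unstable direction, which the symmetric data never excite. Spectral truncation can remove such directions, and the delay becomes robust.

Let $P_m$ be the projection onto the first $m$ eigenvectors of $L$. The truncated scheme of [1, 9] is

$$u^{k+1}=P_m(I+\tau\epsilon^2L)^{-1}F(u^k). \tag{3.1}$$

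THEOREM 3.1 (Open Sets and Random Data). *There are weighted graphs $H_n$ with $N=40(3n+1)$ nodes, on which the three Laplacians coincide, and truncation levels $m$ with $\lambda_m<\lambda_{m+1}$, such that (3.1) has the following properties for $0<\epsilon\le1/4$ and $0<dt\le\epsilon/4$.*

*(a) There are an absolute constant $\varrho>0$ and, for all large $n$, a vector $\bar u\in\{-1,1\}^N$ with this property. For every $u^0\in[-1,1]^N$ with $\|u^0-\bar u\|_\infty\le\varrho$, some node is mislabeled through step $\operatorname{tow}(\lfloor n/2\rfloor-2)/\tau$.*

*(b) Let $u^0$ be uniformly distributed on $\{-1,1\}^N$ or on $[-1,1]^N$. With probability tending to $1$ as $n\to\infty$, some node is mislabeled through step $\operatorname{tow}(\lfloor(\log n)/300\rfloor-1)/\tau$.*

### 3.1. Construction of the Graph.

1. *Nodes*: Take the $3n+1$ blocks of Section 2.1. Add $9(3n+1)$ extra blocks, each with two new spins.

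2. *Active spins*: The active spins are $a_j$ and $b_j$ for $1\le j\le n$, and one spin from each extra block. For an active spin $\sigma$, let $\chi_\sigma$ equal $\sigma$ on the blocks containing it, and zero elsewhere. These functions are orthogonal to each other and to the constants. Let $\Pi$ be the orthogonal projection onto their span.

3. *Edge weights*: Set $w_{v\hat v}=(1+\Pi_{v\hat v})/N$ for all nodes $v,\hat v$, including $v=\hat v$. These weights are positive, and every degree equals $1$.

The Laplacian has eigenvalue $0$ on the constants, $1-1/N$ on the range of $\Pi$, and $1$ on the orthogonal complement of both. We take $m=1+\operatorname{rank}\Pi$, and put $\lambda=\epsilon^2(1-1/N)\le1/16$.

For $k\ge1$, write

$$u^k=c+R\sum_\sigma z_\sigma\chi_\sigma .$$

Here the scale $R$ equals $1/(1+\tau\lambda)$ at $k=1$, and evolves by

$$(1+\tau\lambda)R'=R(1+\tau-3\tau c^2-\tau R^2). \tag{3.2}$$

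At $k=1$, the number $c$ is the mean of $F(u^0)$, and

$$z_\sigma=\langle F(u^0),\chi_\sigma\rangle/\|\chi_\sigma\|_2^2\in[-1,1].$$

In this section $x_j=z_{a_j}$ and $y_j=z_{b_j}$, with $y_0=x_{n+1}=0$.

Expand $u^3$ on each block. The product of the two spins of a block is removed by $P_m$. Since $a_j$ lies in three blocks and $b_j$ in two, (3.1) becomes

$$\begin{aligned}x_j'&=x_j\big[1+g(1-x_j^2-y_{j-1}^2-y_j^2)\big],\\ y_j'&=y_j\big[1+g(1-y_j^2-\tfrac32x_j^2-\tfrac32x_{j+1}^2)\big],\\ z_\sigma'&=z_\sigma\big[1+g(1-z_\sigma^2)\big]\quad\text{on the extra blocks},\\ c'&=c\,(1+\tau-\tau c^2-3\tau V).\end{aligned} \tag{3.3}$$

Here $V$ is the mean of $(u-c)^2$, and

$$g=\frac{\tau R^2}{1+\tau-3\tau c^2-\tau R^2}.$$

The first two lines of (3.3) are Euler steps for (1.4). The extra blocks serve only to keep $c$ small.

LEMMA 3.2 (Control of the Mean). *There is an absolute constant $c_0>0$ with this property. Suppose that at $k=1$,*

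(H1) *$|c|\le c_0$, and $|z_\sigma|\ge1/40$ on at least half of the extra blocks.*

*Then for all $k\ge1$ we have $|c|\le0.1$, $0.95\le R\le1$, $0.8\tau\le g\le1.01\tau$ and $|z_\sigma|\le1$. Each $z_\sigma$ keeps its sign.*

*Proof.* Suppose $|c|\le0.1$ up to the current step. The right side of (3.2) is increasing in $R\in[0,1]$. Checking the endpoints shows that $[0.95,1]$ is invariant, and the bounds on $g$ follow.

If all $|z_\sigma|\le1$, the square brackets in (3.3) lie between $1-3g>0$ and $1+g(1-z_\sigma^2)$. So the signs and the bound $|z_\sigma|\le1$ are preserved. In particular $V\le1.1$, and the factor multiplying $c$ lies in $(0,1+\tau]$.

On the extra blocks named in (H1), $|z_\sigma|$ is nondecreasing. It exceeds $0.95$ after at most $C/\tau$ steps, where $C$ is absolute. During these steps $|c|$ grows by a factor of at most $e^C$. Afterwards $3V\ge3\cdot0.45\cdot0.95^4>1$, so $|c|$ does not increase. The choice $c_0=e^{-C}/10$ closes the induction. □

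### 3.2. Delay Inside a Window.

Fix integers $r\ge1$ and $j_0$ with $r<j_0<n-r$. For $0\le i\le r$, window $i$ consists of the variables $y_j$, $x_j$ and $x_{j+1}$ with $|j-j_0|\le r-i$. Let $Z_i$ now denote the largest of the numbers $x^2$ and $(1-y^2)/4$, taken over the $x$ and $y$ variables of window $i$.

PROPOSITION 3.3 (Local Delay). *Assume (H1), and suppose that at $k=1$,*

(H2) *$Z_0\le1/32$;*

(H3) *for some $1\le l\le j_0$, we have $y_{l-1}=0$, and $x_l,\dots,x_{j_0}$ are all nonzero.*

*Then two nodes of $M_{j_0}$ are mislabeled through step $\operatorname{tow}(r-1)/\tau$.*

*Proof. (Step 1) The final labels.* We show by induction that $\sum_k g\,y_j^2<\infty$ for $l-1\le j\le j_0$. The case $j=l-1$ is trivial.

The square bracket in the first line of (3.3) lies in $[0.49,1.26]$. Dividing the second line by the first, we obtain

$$|y_j'/x_j'|\le|y_j/x_j|\,\exp\big(3gy_{j-1}^2-gx_j^2/3\big).$$

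Let $\Sigma_k$ be the sum of $gx_j^2$ over the iterations before $k$. By the induction hypothesis, $|y_j|\le C|x_j|e^{-\Sigma_k/3}$ with $C$ independent of $k$. The increments of $\Sigma_k$ are at most $1$, so

$$\sum_kg\,y_j^2\le C^2\sum_k(\Sigma_{k+1}-\Sigma_k)e^{-2\Sigma_k/3}<\infty .$$

This completes the induction.

Since $g\ge0.8\tau$, both $y_{j_0-1}$ and $y_{j_0}$ tend to zero. The nonzero variable $x=x_{j_0}$ then satisfies $x'=x[1+g(1-x^2-o(1))]$. For large $k$ this map is increasing on $[0,1]$, and it multiplies $|x|$ by a factor bounded away from $1$ while $|x|$ stays below any given level less than $1$. Hence $|x_{j_0}|\to1$.

*(Step 2) One iteration.* Suppose $Z=Z_i\le1/16$. The map $t\mapsto t[1+g(1-t^2-3Z)]$ is increasing on $[0,1]$. So each $y_j$ in window $i$ satisfies $|y_j'|\ge\sqrt{1-4Z}\,(1+gZ)$, and hence

$$\big(1-(y_j')^2\big)/4\le(1-g/4)Z. \tag{3.4}$$

For each $x_j$ in window $i$, at least one of $y_{j-1},y_j$ is in that window. Thus $|x_j'|\le|x_j|(1+4gZ)$.

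For each $x_j$ in window $i+1$, both $y_{j-1}$ and $y_j$ are in window $i$, so their squares are at least $3/4$. Thus $|x_j'|\le|x_j|(1-g/2)$.

Using (3.4) in both windows, we conclude that

$$\frac1{Z_i'}\ge\frac1{Z_i}-8g,\qquad Z_{i+1}'\le(1-g/4)Z_{i+1}\quad\text{if }i<r. \tag{3.5}$$

All $Z_i$ are positive because $x_{j_0}\ne0$.

*(Step 3) The tower.* Let $T_i$ be the first $k\ge1$ with $Z_i>1/16$. It is finite by Step 1, and $T_i\le T_{i+1}$. Put $t_i=\frac14\sum_{1\le k<T_i}g$.

By (H2) and (3.5), $t_0\ge1/2$, and $Z_{i+1}\le e^{-t_i}/32$ at iteration $T_i$. The first estimate in (3.5) then gives

$$t_{i+1}\ge t_i+e^{t_i}-\tfrac12\ge e^{t_i}.$$

So $t_r\ge\operatorname{tow}(r-1)$, and $T_r-1\ge\operatorname{tow}(r-1)/\tau$.

Take the two nodes of $M_{j_0}$ where $x_{j_0}a_{j_0}$ and $y_{j_0}b_{j_0}$ have opposite signs. For $1\le k<T_r$, the value of $u^k$ there has the sign of $y_{j_0}b_{j_0}$. Its size is at least $0.95(\sqrt3/2-1/4)-0.1>0.48$. For large $k$ it has the opposite sign, and its size is at least $0.84$. □

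### 3.3. Proof of Theorem 3.1.

*Proof.* Let $\bar u$ equal $b_j$ on $M_j$ and $J_j$, and equal the active spin on each extra block. On $S_j$, let it equal $a_j$ with one of the four values reversed. Reverse a positive value for odd $j$ and a negative value for even $j$, so that $|\sum_v\bar u(v)|\le2$.

For $u^0=\bar u$, the first iterate has $x_j=1/6$, $y_j=1$, and $z_\sigma=1$ on the extra blocks. The map $F$ is $\frac54$-Lipschitz on $[-1,1]$. So changing the entries by at most $1/200$ preserves $0<x_j^2\le1/32$ and $y_j^2\ge7/8$.

(a) Take $\varrho=\min(1/200,c_0/2)$, $j_0=\lceil n/2\rceil$, $r=\lfloor n/2\rfloor-1$ and $l=1$. For large $n$, conditions (H1)–(H3) hold, and Proposition 3.3 applies.

(b) For binary data, an extra block has $|z_\sigma|\ge1/40$ with probability $5/8$. For data uniform on $[-1,1]^N$, each entry of $F(u^0)$ has density at most $1$, because the slope of $F$ is at least $1/2$. Then $z_\sigma$ has density at most $4$, and the same probability is at least $4/5$. In both cases the entries of $F(u^0)$ are independent, bounded and centered. By Chebyshev's inequality, (H1) holds with probability tending to $1$.

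Let $r=\lfloor(\log n)/300\rfloor$. Choose $\lfloor n/(2r+3)\rfloor$ disjoint stretches of indices, each of the form $|j-j_0|\le r+1$. Call a stretch *good* if, on its blocks $S_j,M_j,J_j$, the data $u^0$ are within $1/200$ of the following pattern: $-\bar u$ on $M_{j_0-r-1}$, and $\bar u$ on the others.

These events are independent. Each has probability at least

$$400^{-12(2r+3)}\ge400^{-36}n^{-1/2}.$$

So a good stretch exists with probability tending to $1$, and (H2) holds there.

For binary data, a good stretch matches the pattern exactly. Then $y_{j_0-r-1}=0$, and (H3) holds with $l=j_0-r$. For data uniform on $[-1,1]^N$, all of $x_1,\dots,x_n$ are almost surely nonzero, and (H3) holds with $l=1$. Proposition 3.3 completes the proof. □

## 4. Discussion.

The timestep of the graph Allen-Cahn scheme can be chosen independently of the graph, but the number of iterations needed to reach the final labels has no elementary bound. For the full scheme this holds with binary data on unweighted graphs of bounded degree. For the truncated scheme it holds on open sets of data and for random data, over a whole range of $\epsilon$.

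The results concern exact arithmetic, since the small variables would soon underflow in a floating point computation. They also use exact graphs: a perturbation of the weights would in general remove the degeneracy of the saddles. The graphs of Section 3 are dense, and their eigenvalue gap at the truncation level is only $1/N$.

We leave three questions open. The first is whether the full scheme has an elementary bound, with high probability, on unweighted graphs with continuously distributed initial data. The second is whether Theorem 3.1 survives when $\lambda_{m+1}/\lambda_m$ is bounded away from $1$. The third is an upper bound. For unweighted graphs, binary data and fixed rational $\epsilon$ and $dt$, we do not know whether the delay is bounded by any computable function of $N$.
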